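# The exact range of the Pólya max-ent functional for path-dependent processes with product-form histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** At every time, the probability of a histogram of a Pólya urn is proportional to a product of fixed positive weights, one for each colour. This product form leads to the maximum entropy functional $\sum_i(\nu_i-1)\log p_i$, with positive parameters $\nu_i$. Here we determine how far this functional extends. We consider all processes on $W\ge2$ colours, with arbitrary memory, whose histograms have such a product form at all times. The functionals that arise without rescaling are exactly those of Pólya form in which either the positive $\nu_i$ sum to at least $\min(1,-\nu_j)$ for every $j$, or all $\nu_i$ are equal and lie in $[-1/2,0)$. The proof uses a lower bound that needs neither symmetry nor regularity of the weights. If the set of colours drawn infinitely often is random, then there is exactly one winner, and the final count of every loser has a tail of order at least $n^{-1/2}$. We construct urns that attain this bound. We also show that the laws proportional to $e^{bH}$, where $H$ is the finite-size Pólya entropy, can be generated draw by draw exactly when $b\le3/2$.

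## 1. Introduction

"If you didn't grow it, you didn't explain its emergence." Epstein's motto [1] was meant for social science, but it also applies to maximum entropy (max-ent) functionals. Any functional can be written down and maximised. It describes a path-dependent process only if its histograms can be built up one observation at a time, with no observation ever withdrawn.

Hanel, Corominas-Murtra and Thurner [2] derived such a functional from the update rule of the Pólya urn; see [3] for a recent review. The urn starts with $A_0$ balls, a fraction $q_i$ of which have colour $i=1,\dots,W$. Each draw adds $\delta>0$ balls of the colour drawn. Put $\gamma=\delta/A_0$, $\nu_i=q_i/\gamma$ and $(a)_n=a(a+1)\cdots(a+n-1)$. After $N$ draws the histogram $k$ has probability

$$P(k|N)=\frac{\prod_i u_{\nu_i}(k_i)}{u_{\nu_1+\dots+\nu_W}(N)},\qquad u_a(n)=\frac{(a)_n}{n!}. \tag{1}$$

For $k/N\to p$, and up to terms independent of $p$, its logarithm tends to

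$$\psi_\nu(p)=-\sum_i\log p_i+\sum_i\nu_i\log p_i . \tag{2}$$

The first term is the Pólya entropy of [2]. Its finite-size version is $H_\lambda(p)=-\sum_i\log(p_i+\lambda/N)$, with $\lambda>0$. The product structure of (1) also underlies the frequency and rank distributions computed there.

Even infinitely strong reinforcement only takes $\nu$ to zero, and for finite $\gamma$ every colour is drawn infinitely often. Yet (2) makes sense for all real $\nu$, and negative values would describe colours that really die out. Which of these functionals belong to a process that retains the product structure?

We give the complete answer in Theorem 7. Write $\nu_+=\sum_i\max(\nu_i,0)$. The possible parameters are exactly those with

$$\text{(i)}\ \ \nu_+\ge\min(1,-\nu_j)\ \text{ for all } j,\qquad\text{or}\qquad\text{(ii)}\ \ \nu_1=\dots=\nu_W\in[-\tfrac12,0). \tag{3}$$

No functional other than (2) arises from a product form without rescaling. On the segment (ii) a single random winner takes all but finitely many draws.

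Product-form laws can be grown exactly when they increase stochastically with $N$, and this property has a long history. Efron [4] proved it for log-concave weights. Liggett [5] gave further sufficient conditions and proved it for Catalan-type weights, which have tail exponent $3/2$. Luczak and Winkler [6] and Fleurat [7] obtained related growth rules for random trees and compositions.

The closest work is that of Rafferty, Chleboun and Grosskinsky [8], who treat *equal* weights with convergent successive ratios. They show that monotonicity fails for condensing weights of finite mean, and for weights of order $n^{-b}$ with $3/2<b\le2$. For slower power laws they give numerical evidence and a partial proof of monotonicity. We settle the remaining range $1<b\le3/2$ for their power-law weights (Corollary 6). We also prove a quantitative obstruction for arbitrary, unequal weights (Theorem 2). Unequal weights have the different thresholds (i), which do not appear in the symmetric problem.

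## 2. Max-ent functionals of product-form processes

A *process* is any random infinite sequence of colours from $\{1,\dots,W\}$, with $W\ge2$. Let $K(N)$ be the histogram of its first $N$ terms. The process has *product form* if there are weights $w_i(n)>0$, $n\ge0$, such that for every $N$

$$\Pr[K(N)=k]=P(k|N)=\frac1{Z_N}\prod_i w_i(k_i),\qquad \sum_i k_i=N. \tag{4}$$

We then call the weights *generable*. Equivalently, for each $N$ the laws $P(\cdot|N)$ and $P(\cdot|N+1)$ have a coupling $(k,k')$ with $k\le k'$ coordinatewise. Indeed, such couplings define an urn rule $p(i|k)$ for the next colour.

We write $g_i(s)=\sum_n w_i(n)s^n$ and $Z(s)=\prod_i g_i(s)=\sum_N Z_Ns^N$. Replacing $w_i(n)$ by $c_ix^nw_i(n)$, with $c_i,x>0$, does not change (4). We call this a *normalisation* of the weights.

Following [2], with scaling factor $\phi(N)=1$, we call a real function $\psi$ on the open simplex the *max-ent functional* of the process if there are constants $C_N$ such that

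$$\log P(k|N)-C_N\to\psi(p) \tag{5}$$

along every sequence of histograms with $N\to\infty$ and $k/N\to p$. A diagonal argument shows that $\psi$ is continuous.

**Proposition 1.** *If a product-form process has a max-ent functional $\psi$, then $\psi=\psi_\nu+\mathrm{const}$ for some $\nu\in\mathbb R^W$. After a normalisation, $w_i(n)=n^{\nu_i-1+o(1)}$.*

*Proof.* Put $f_i=\log w_i$ and $d_i(t)=f_i(2t)-f_i(t)$. For $i\ne j$ and an integer $m\ge1$, compare the histograms with $(k_i,k_j)=((m+1)t,t)$ and $(mt,2t)$, all other entries being $t$. By (5),

$$f_i((m+1)t)-f_i(mt)-d_j(t)$$

converges as $t\to\infty$. The case $m=1$ shows that $d_i-d_j$ converges. With $d=d_1$, it follows that $f_i(mt)-f_i(t)-(m-1)d(t)$ converges for all $i$ and $m$. Hence so does $d(mt)-m\,d(t)$.

We remove the linear part of $d$ by Hyers' doubling argument [9]. Since $e(t)=d(2t)-2d(t)$ converges, the limit

$$\beta(t)=\lim_{n\to\infty}2^{-n}d(2^nt)=d(t)+\sum_{n\ge0}2^{-n-1}e(2^nt)$$

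exists, and $\beta(t)-d(t)$ converges. Also $d(m2^n)=m\,d(2^n)+O(1)$ gives $\beta(m)=m\beta(1)$. Multiply all weights by $e^{-\beta(1)n}$. Then $d$ converges, and $f_i(mt)-f_i(t)$ has a finite limit $L_i(m)$.

Next let $\Delta_i(n)=f_i(n+1)-f_i(n)$. Recolouring a single draw does not affect the limit (5). So $\Delta_i(n')-\Delta_j(n)\to0$ for $i\neq j$ and $n'\in\{n,2n,2n+1\}$. Therefore

$$\Delta_j(n)=\Delta_i(2n)+\Delta_i(2n+1)-\Delta_i(n)+o(1)=d_i(n+1)-d_i(n)+o(1)\to0 .$$

Thus $f_i(n)-f_i(\lfloor n/2\rfloor)\to L_i(2)$. Iterating, $f_i(n)/\log n$ has a limit, which we call $\nu_i-1$. Taking $n$ through the powers of $m$ gives $L_i(m)=(\nu_i-1)\log m$. So $\psi-\psi_\nu$ is constant on rational points, and by continuity everywhere. ∎

### 2.1. Winners and losers

We now drop assumption (5). Let $I$ be the set of colours drawn infinitely often, and let $R\in[0,\infty]$ be the radius of convergence of $Z(s)$. Put $J=\{i:g_i(R)=\infty\}$, which contains all colours if $R=\infty$. There are two scenarios.

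**Theorem 2.** *The following holds for every product-form process.*

*(A) If $J\neq\emptyset$, then $I=J$ almost surely.*

*(B) If $J=\emptyset$, the weights can be normalised to be probability distributions with $R=1$. Almost surely $I$ consists of one colour, and each colour $i$ is this winner with a probability $\omega_i>0$. Given the winner, the final counts of the other colours $j$ are independent with laws $w_j$. For some $c>0$ depending on the weights,*

$$\sum_{m>n}w_j(m)\ge c\,n^{-1/2}\qquad\text{for all } j \text{ and all } n\ge1. \tag{6}$$

*If, in scenario (B), $W=2$ and $w_1=w_2=w$, then*

$$\sum_{m>n}w(m)\ge\big(1-w(0)\big)\binom{2n}{n}4^{-n}\qquad\text{for all }n\ge0. \tag{7}$$

For equal, sufficiently regular weights, the independence in (B) is known from the theory of condensation [8, 10]. Here it follows from the existence of the process alone.

*Proof.* **Final counts.** Let $B$ be a non-empty proper set of colours, and let $Z^{-B}_N$ be the coefficients of $\prod_{i\notin B}g_i$. For a vector $m=(m_j)_{j\in B}$ with sum $n$,

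$$\Pr[K_B(N)=m]=\frac{Z^{-B}_{N-n}}{Z_N}\prod_{j\in B}w_j(m_j).$$

Counts never decrease. So the left side converges to $\Pr[K_B(\infty)=m]$, and for $m=0$ it is non-increasing in $N$. (When $B$ omits one colour, this monotonicity is the test used in [8].) In particular, the finite limits $\ell(n)=\lim_N Z^{-B}_{N-n}/Z_N$ exist.

If some $\ell(n)$ is positive, then $Z_{N-1}/Z_N\to\ell(n+1)/\ell(n)$. By the ratio test this finite limit equals $R$, and it follows that $\ell(n)=\ell(0)R^n$ for all $n$. If $R=\infty$, all $\ell(n)$ must therefore vanish, and every colour is drawn infinitely often. If $R<\infty$, we obtain

$$\Pr[K_B(\infty)=m]=\ell_B\prod_{j\in B}w_j(m_j)R^{m_j},\qquad \frac{Z_N^{-B}}{Z_N}\downarrow\ell_B , \tag{8}$$

with the convention $0^0=1$.

**Scenario (A).** Let $R<\infty$ and $J\ne\emptyset$. Then $R>0$ and $Z(R)=\infty$, so the limiting ratio of coefficients in (8) equals the limiting ratio of the generating functions as $s\uparrow R$. For $B=\{j\}$ this says $\ell_{\{j\}}=1/g_j(R)$. Summing (8) over $m$, colour $j$ has a finite final count with probability 1 if $j\notin J$, and with probability 0 if $j\in J$.

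**One winner.** Now let $J=\emptyset$, and normalise so that $g_i(R)=1$. Take for $B$ all colours except $i$. By (8),

$$w_i(N)/Z_N\downarrow\omega_i=\Pr[I=\{i\}]. \tag{9}$$

We show that $\sum_i\omega_i=1$ by a truncation argument of the kind used for convolution tails in [11, 12]. Put $V_N=\sum_iw_i(N)$. If $\sum_i\omega_i<1$, there is $\kappa>1$ with $Z_N\ge\kappa V_N$ for all large $N$.

The series $\sum_N V_Ns^N$ equals $W$ at $s=R$ and diverges for $s>R$. Fix $\eta>0$ and define $s_T>R$ by $\sum_{N\le T}V_Ns_T^N=W+\eta$. Then $s_T\to R$ as $T\to\infty$. By the inequality of arithmetic and geometric means,

$$\sum_{N\le T}Z_Ns_T^N\le\prod_i\sum_{n\le T}w_i(n)s_T^n\le(1+\eta/W)^W\le e^\eta .$$

Consequently

$$e^\eta-1+o(1)\ge\sum_{N\le T}Z_N(s_T^N-R^N)\ge\kappa\sum_{N\le T}V_N(s_T^N-R^N)-o(1)=\kappa\eta+o(1).$$

This is false for small $\eta$. Hence $|I|=1$ almost surely.

If $R$ were 0, then by (8) only the winner would ever be drawn. This contradicts the positivity of (4) at $N=2$. So we may normalise to $R=1$, and (8) gives the stated law of the losers.

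Suppose that $\omega_i=0$. Then (8) with $B=\{i\}$ gives $\ell_{\{i\}}=1$, so $Z_N^{-\{i\}}\ge Z_N$ for all $N$. Both sequences sum to 1, so they coincide. This forces $w_i(0)=1$, which is impossible. Thus all $\omega_i$ lie in $(0,1)$.

**The lower bound.** By (9), $g_i=\omega_iZ+(1-\omega_i)h_i$ for some probability generating functions $h_i$. Multiplying over $i$,

$$Z=\prod_i\big(\omega_iZ+(1-\omega_i)h_i\big). \tag{10}$$

Let $S$ have law $(Z_N)$. Equation (10) writes $S$ as a sum of $W$ independent terms. The $i$th term is a fresh copy of $S$ with probability $\omega_i$, and otherwise a sample from $h_i$. Let $\xi$ be the number of fresh copies and $Y$ the sum of the other terms.

Since the winning probabilities sum to one, $\xi$ has mean 1. It is bounded and takes the values 0 and 1 with positive probability. Moreover $y=\Pr[Y\ge1]$ is positive, because the coefficient of $s$ in $\sum_i(1-\omega_i)h_i$ is

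$$V_1-Z_1=\sum_iw_i(1)\Big(1-\prod_{j\ne i}w_j(0)\Big)>0 .$$

Expand the copies of $S$ one at a time, using independent pairs $(\xi_t,Y_t)$. The copies run out at a time $\tau$, the total size of a critical Galton–Watson tree with offspring $\xi$. Stopping after $\min(\tau,M)$ expansions and discarding the remaining copies gives

$$\Pr[S>n]\ge\Pr[\tau\ge M]-\Pr[Y_1+\dots+Y_M\le n].$$

By Otter's theorem [13], $\Pr[\tau\ge M]\sim\sqrt{2/(\pi M\operatorname{Var}\xi)}$. For $M=\lceil2n/y\rceil$ the subtracted term is $O(1/n)$, by Chebyshev's inequality applied to the number of non-zero $Y_t$. Thus $\Pr[S>n]\ge c'n^{-1/2}$ for large $n$, and for all $n\geq1$ after decreasing $c'$. Since $w_j(m)\ge\omega_jZ_m$, this proves (6).

For two equal weights, (9) says that $2g-g^2$ has non-negative coefficients. Hence $(1-g)^2=\theta^2(1-h)$, where $\theta=1-w(0)$ and $h$ generates a law on the positive integers. So $g(s)=g_*(h(s))$, with

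$$g_*(s)=1-\theta\sqrt{1-s}. \tag{11}$$

A variable with law $w$ is therefore a sum of $C$ positive integers, where $C$ has generating function $g_*$. Finally $\sum_n\Pr[C>n]s^n=\theta(1-s)^{-1/2}$, which gives (7). ∎

## 3. Urns for the Pólya entropy

We now construct processes that reach these limits. The first two lemmas are versions of established coupling methods, see especially [5] and also [6]. We prove them in the form we need.

**Lemma 3.** *Let $u,v$ be weights for two colours. Suppose that for each of them the ratio of term $n+1$ to term $n$ is either non-increasing for $n\ge0$ or non-decreasing for $n\ge1$. If $Z_N/u(N)$ and $Z_N/v(N)$ are non-decreasing, then $(u,v)$ is generable.*

*Proof.* Let $P_N(m)=u(m)v(N-m)/Z_N$, with distribution function $F_N$. Put $r(n)=v(n+1)/v(n)$ and $\rho=Z_{N+1}/Z_N$. For $m\le N$ we have $P_{N+1}(m)/P_N(m)=r(N-m)/\rho$.

By assumption, $\{n\le N:r(n)\le\rho\}$ is an interval containing $N$. So $P_{N+1}-P_N$ is non-positive on an initial interval and positive afterwards. Hence $F_{N+1}(m)\le F_N(m)$. Exchanging the colours gives $F_N(m-1)\le F_{N+1}(m)$. The update rule

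$$p(1|m,N-m)=\frac{F_N(m)-F_{N+1}(m)}{P_N(m)} \tag{12}$$

therefore takes values in $[0,1]$, and it turns $F_N$ into $F_{N+1}$. ∎

**Lemma 4.** *Suppose the colours are the vertices of a connected graph, and $(w_i,w_j)$ is generable for every edge $ij$. Then $(w_1,\dots,w_W)$ is generable.*

*Proof.* Consider the Markov chain on histograms of size $N$ that picks a uniform edge $ij$ and resamples $(k_i,k_j)$ from the two-colour law with the same sum. It is irreducible and aperiodic, with stationary law $P(\cdot|N)$.

Run the chains for $N$ and $N+1$ from states $k\le k'$, choosing the same edges. The two sums on the chosen edge are equal or differ by one. In the first case resample identically, and in the second use the ordered two-colour coupling. This preserves $k\le k'$. Any limit point of the joint laws is an ordered coupling of $P(\cdot|N)$ and $P(\cdot|N+1)$. ∎

The difficulty is to verify that $Z_N/w(N)$ is monotone. For the extremal weights (11) it is constant from $N=2$ on, so they leave no room for error terms. We therefore compare with them term by term.

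**Theorem 5.** *Let $w$ be a positive sequence with*

$$1\le\frac{w(n-1)\,w(n+1)}{w(n)^2}\le1+\frac{3}{(n+1)(2n-3)}\qquad\text{for all }n\ge2. \tag{13}$$

*Then the equal weights $w_1=\dots=w_W=w$ are generable for every $W$.*

*Proof.* Put $r(n)=w(n+1)/w(n)$. The middle term of (13) is $r(n)/r(n-1)$, so $r$ is non-decreasing for $n\ge1$. By Lemmas 3 and 4, it suffices to show that

$$Q_N=\sum_{m=0}^NT_N(m),\qquad T_N(m)=\frac{w(m)\,w(N-m)}{w(N)},$$

is non-decreasing. We have $Q_0=w(0)$ and $Q_1=2w(0)<Q_2$.

For $N\ge2$ put $h=\lceil N/2\rceil$. Pair $T_N(m)$ with $T_{N+1}(m)$ if $m<h$, and with $T_{N+1}(m+1)$ if $m\ge h$. The pairs with $m=0$ and $m=N$ cancel, and $T_{N+1}(h)$ is left over. By symmetry each pair equals $(T_N(l),T_{N+1}(l))$, where $l=\min(m,N-m)$. Now

$$\frac{T_N(l)}{T_{N+1}(l)}=\frac{r(N)}{r(N-l)},\qquad \frac{T_{N+1}(j)}{T_{N+1}(j+1)}=\frac{r(N-j)}{r(j)} .$$

It follows that

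$$\frac{Q_{N+1}-Q_N}{T_{N+1}(h)}=1-\sum_{m=1}^{N-1}\left(\frac{r(N)}{r(N-l)}-1\right)\prod_{j=l}^{h-1}\frac{r(N-j)}{r(j)} . \tag{14}$$

Every quotient on the right has the form $r(n')/r(n)$ with $n'\ge n\ge1$.

The coefficients of (11), for any $0<\theta<1$, have ratios $r_*(n)=(n-\frac12)/(n+1)$ for $n\ge1$. They satisfy the upper bound of (13) with equality. Hence

$$1\le r(n')/r(n)\le r_*(n')/r_*(n),$$

and the sum in (14) is at most its value for $r_*$. But $g_*^2=2g_*-1+\theta^2(1-s)$, so these weights have $Q_N=2$ for all $N\ge2$. For them the sum in (14) is exactly 1. Therefore $Q_{N+1}\ge Q_N$ for $w$. ∎

In particular, the weights (11) are generable for every $W$. They give equality in (7) for every $n$. Their tail is asymptotic to $\theta/\sqrt{\pi n}$, so the exponent in (6) is optimal for every $W$. For $W=2$, once both colours have appeared, (12) becomes the known rule for growing the two subtrees of a uniform binary tree [6].

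**Corollary 6.** *Fix $W\ge2$, $\lambda>0$ and $b\in\mathbb R$. A process with*

$$P(k|N)\propto\exp\big(bH_\lambda(k/N)\big)\qquad\text{for all }N\ge1$$

*exists if and only if $b\le3/2$. Almost surely, such a process draws all colours infinitely often if $b\le1$, and exactly one if $1<b\le3/2$.*

*Proof.* The weights are $w(n)=(n+\lambda)^{-b}$. For $0\le b\le3/2$ and $n\ge2$,

$$1\ge\frac{w(n)^2}{w(n-1)w(n+1)}=\Big(1-\frac1{(n+\lambda)^2}\Big)^b\ge\Big(1-\frac1{n^2}\Big)^{3/2}\ge1-\frac3{2n^2}\ge1-\frac3{n(2n-1)} .$$

Taking reciprocals gives (13). For $b<0$, which is Efron's case, $r$ decreases. Each $T_N(m)$ is then non-decreasing in $N$, and Lemmas 3 and 4 apply.

Finally, $R=1$, and $J$ is the full set for $b\le1$ and empty for $b>1$. Theorem 2 gives the long-run behaviour, and (6) excludes $b>3/2$. ∎

The exclusion of $b>3/2$ in this symmetric case is already in [8]. The estimate above also holds for $\lambda=0$, and (13) does not involve $w(0)$. So it covers the weights $w(0)=1$, $w(n)=n^{-b}$ of [8]. For $1<b\le3/2$ their laws are stochastically ordered on any number of sites, and the chain in Lemma 4 is a monotone dynamics for them.

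### 3.1. Unequal colours and the complete list of functionals

**Theorem 7.** *A function $\psi$ is the max-ent functional (5) of a product-form process if and only if $\psi=\psi_\nu+\mathrm{const}$, with $\nu$ satisfying (i) or (ii) of (3).*

*Proof of necessity.* By Proposition 1 we may assume that $w_i(n)=n^{\nu_i-1+o(1)}$, so that $R=1$.

In scenario (B), equation (9) and the definition of $Z_N$ give

$$\omega_iZ_N\le w_i(N)\le Z_N\Big/\prod_{j\ne i}w_j(0).$$

So all $\nu_i$ are equal. Their common value is at most 0 because the weights are summable, and at least $-1/2$ by (6). The value 0 satisfies (i), and the other values satisfy (ii).

In scenario (A), condition (i) needs checking only when $\nu_j<0$. Normalise so that $g_j(1)=1$. Then $\ell_{\{j\}}=1$, and (8) gives $Z_N^{-\{j\}}\ge Z_N$ for all $N$, strictly for $N=0$. Thus

$$\big(1-g_j(s)\big)\prod_{i\ne j}g_i(s)\ge Z_0^{-\{j\}}-Z_0>0\qquad(0\le s<1). \tag{15}$$

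As $s\uparrow1$, the product is at most $(1-s)^{-\nu_+-o(1)}$, while

$$1-g_j(s)\le\sum_nw_j(n)\min\{1,n(1-s)\}\le(1-s)^{\min(1,-\nu_j)-o(1)} .$$

So (15) forces $\nu_+\ge\min(1,-\nu_j)$.

*Proof of sufficiency.* It is enough to find generable weights with $w_i(n)\sim c_in^{\nu_i-1}$. Corollary 6 provides them in case (ii) and for $\nu=0$. In the rest of case (i), $A=\nu_+$ is positive.

Merge all colours with $\nu_i>0$ into one colour with the Pólya weights $u=u_A$, whose ratios $(A+n)/(n+1)$ are monotone. For each remaining colour write $\nu_j=-\alpha\le0$. We choose weights $v(n)\sim c\,n^{-1-\alpha}$ such that $(u,v)$ satisfies Lemma 3. In both cases below, the ratios of $v$ increase for $n\ge1$ and $u/v$ is non-decreasing. It then suffices to check that $Z_N/u(N)$ is non-decreasing for this pair.

If $A\ge1$, take $v(n)=(n+1)^{-1-\alpha}$. Here $u$ is non-decreasing and its ratios are non-increasing. So $u/v$ increases, and every term of

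$$Z_N/u(N)=\sum_{m\le N}v(m)\,u(N-m)/u(N)$$

is non-decreasing in $N$.

If $A<1$, condition (i) says that $\alpha\le A$. Take $v(0)=1/A$ and $v(n)=(1-\alpha)_{n-1}/n!$ for $n\ge1$. The ratios of $v$ are $A$ at $n=0$ and $(n-\alpha)/(n+1)$ afterwards, so they never exceed those of $u$. For $\alpha>0$, the generating functions of $u$ and $v$ are $(1-s)^{-A}$ and $1/A+(1-(1-s)^\alpha)/\alpha$. Therefore

$$\frac{Z_N}{u(N)}=\frac1A+\frac1\alpha\left(1-\prod_{t=0}^{N-1}\frac{A-\alpha+t}{A+t}\right).$$

Every factor lies in $[0,1]$, so this is non-decreasing. The case $\alpha=0$ follows by continuity.

Apply Lemma 4 to the star whose centre is the merged colour. Then run an independent Pólya urn whose parameters are the positive $\nu_i$, and replace the $n$th occurrence of the merged colour by the $n$th draw of that urn. By (1), this replaces the factor $u_A$ in (4) by $\prod_{\nu_i>0}u_{\nu_i}(k_i)$. Since $u_a(n)\sim n^{a-1}/\Gamma(a)$, the resulting process has the required weights. ∎

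## 4. Discussion

The functional of [2] is the only kind that a product-form process can have at scale $\phi(N)=1$, and Pólya urns cover only part of its range. In the original parameters $\nu_i=q_i/\gamma$, with all $q_i>0$, it extends to negative $\gamma$ exactly when the priors are uniform and $\gamma\le-2/W$. There the phrase "the winner takes all" describes the sample paths themselves.

The full range is not convex. Both $(\frac12,-\frac12,\dots,-\frac12)$ and $(-\frac12,\dots,-\frac12)$ are possible, but their midpoint is not. On the segment (ii), every sufficiently small perturbation that makes the parameters unequal destroys the existence of a process.

The construction also extends the frequency distributions of [2]. For equal weights, let $W\to\infty$ with $N/W\to\mu$, and suppose some law $\pi_z\propto x^zw(z)$ has mean $\mu$. Then the fraction of colours drawn $z$ times tends to $\pi_z$ in probability [14, Theorem 11.4]. The urns of Corollary 6 thus produce $\pi_z\propto x^z(z+\lambda)^{-b}$ for every $b\le3/2$, whereas Pólya urns give power-law exponents below 1. Zipf's exponent $b=2$ cannot be obtained in this way.

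Our obstructions assume the exact product form (4) at all times, and do not apply to approximate product forms. For unequal parameters, Theorem 7 concerns the limiting functional, and its proof chooses convenient finite-size weights. We have not determined which unequal $\nu$ are possible with the particular weights $(n+\lambda)^{\nu_i-1}$.
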